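\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\bm{r}}
\newcommand{\bp}{\bm{p}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Throughput Under Age of Job Completion Minimization: Critical Load and Worst-Case Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a slotted system in which a server queues the jobs of $N$ users and hands them to a Markov machine. The machine flips between a free and an internally busy state with probability $q$, and a completed job leaves it busy with probability $s$. The \emph{age of job completion} was proposed for this system on the premise that minimizing it maximizes throughput. We show that the premise is false, even at arrival rates that the machine can support, and we determine by how much. For every fixed machine and sampling cost, the load below which optimal policies are guaranteed to have full throughput is of order $1/\sqrt N$, and it is at most $1/\sqrt{2N-1}$. When sampling is free, we find this critical load and the worst-case fraction of jobs completed, up to absolute constants, for all $N$, $q$ and $s$. The fraction is bounded away from zero if $s\le q$. It is of order $\max\{s^{2/3},\sqrt{s/N}\}$ if $s\ge 2q$, and so it can be arbitrarily small even with one user. For free sampling and $q\le 1/2$, we give an explicit reward per job that restores full throughput at every load below one, and we show that for $N\ge2$ no smaller multiple of it does.
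\end{abstract}

\section{Introduction}
Edge devices that process sensing and control tasks are usually shared. A server that offloads jobs to such a device does not know whether it is available until it asks, and every offloaded job changes the state of the device. \emph{Markov machines} model both effects \cite{tracking,optimum,edge}. The server wants to complete as many jobs as possible, and it also wants each user to be served regularly.

Mitrolaris, Banerjee and Ulukus \cite{source} introduced the \emph{age of job completion} for this setting. The age of a user is the time since one of its jobs was last completed. Their motivation is the claim that a policy that minimizes the average age also maximizes the number of jobs completed per unit time. They present the claim as intuitive and defer its proof to later work. If it were true, one objective would deliver both regularity and throughput.

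In this work, we settle this claim, with the minimum taken over all causal policies. It fails for two separate reasons. First, a long job blocks all other users, so an optimal server rations long jobs. This can happen at any load above $1/\sqrt{2N-1}$, on every machine. Second, when $s>q$, a job makes an internally busy period more likely than an idle slot does, so an optimal server rations even the shortest jobs. This can remove almost all of the throughput.

We then show that, up to absolute constants, these two effects account for the worst case. Theorem~\ref{th:main} gives matching bounds on the critical load and on the fraction of jobs completed, for all $N$, $q$ and $s$, when age alone is minimized and the load is below one. Theorem~\ref{th:load} shows that the $1/\sqrt N$ law persists with a sampling cost. Theorem~\ref{th:reward} corrects the age objective, for $q\le1/2$, so that the claim becomes true.

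For $N\ge2$, we do not compute an optimal policy. We run an arbitrary policy in simulation, and let the real machine follow it while jobs are inserted or deleted. Insertions shift the later completions. We arrange that these shifts preserve the mean time between completions, so that only their variance is charged to the other users. All proofs are in the appendices.

\section{Related Works}
In \cite{tracking,optimum,edge}, the authors studied how to track Markov machines and assign jobs to them, with objectives based on tracking accuracy or job acceptance. In \cite{source}, the authors added unlimited job queues, evaluated two policies with permanently backlogged users, and gave sufficient conditions for these policies to be stable. In \cite{preemptive}, the equivalence between age and throughput is argued again for a related metric in a preemptive system, which we do not treat. The survey \cite{survey} reviews this line of work.

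It is known that idling can reduce an age. In \cite{lazy,wait}, the authors showed this for the age of information of one source, and \cite{bedewy} treated several sources. In \cite{forced}, the authors studied when forced idle time helps a polling system. Our single-user result, Proposition~\ref{prop:one}, is an instance of this phenomenon, and its threshold argument follows these works. Our main question is how much idling there can be when many users, with arbitrary arrival and service rates, share a machine.

In \cite{kadota}, the authors minimized age subject to throughput constraints. In \cite{regular}, the authors combined queue lengths with the time since last service to obtain a throughput-optimal scheduler with regular service, and in \cite{tradeoff}, the authors minimized a weighted sum of age and queue length. Our worst-case throughput ratio is modeled on the price of fairness \cite{fairness}. Our use of a stationary residual life to describe the delay caused by inserted jobs is borrowed from queues with vacations \cite{vacation}.

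In contrast to \cite{kadota,regular,tradeoff}, we do not impose throughput through a constraint or a queue-length term. We ask how much of it age minimization provides by itself.

\section{System Model and Problem Formulation}
We use the model of \cite{source}. At the end of each slot, user $i\in\{1,\ldots,N\}$ adds a job to its queue with probability $p_i>0$, independently of everything else. When the machine is not serving a job, it is free or internally busy, and it changes state after each slot with probability $q\in(0,1)$. At the beginning of a slot, the server may sample this state at cost $L\ge0$. If the machine is found free, the server may assign a waiting job. We allow it to decline.

A job of user $i$ cannot be preempted. Its service time $S_i$ is geometric on $\{1,2,\ldots\}$ with parameter $q_i\in(0,1]$ and mean $\mu_i=1/q_i$. The server is told of each completion. In the next slot, the machine is internally busy with probability $s\in(0,1)$, and free otherwise.

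The age $v_i(t)$ equals $1$ in the slot after a completion for user $i$, and otherwise grows by one per slot. Initially the queues are empty, the machine is free and all ages are $1$. A causal, possibly randomized, policy $\phi$ has average age
\begin{align}
\Delta^\phi=\frac1N\sum_{i=1}^N\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E_\phi[v_i(t)].
\end{align}
Its cost is $\Delta^\phi+L\nu^\phi$, where $\nu^\phi$ is the upper limit of the expected number of samples per slot. Let $A^*$ be the infimum of this cost over all policies. The claim of \cite{source} concerns age alone, which is the case $L=0$.

We call a maximal run of internally busy slots an \emph{outage}. Its length $G$ is geometric with mean $1/q$. An \emph{idle slot} is a free slot in which no job is assigned. An \emph{action} lasts from the beginning of a free slot to the beginning of the next free slot. An idle action consists of an idle slot, followed with probability $q$ by an outage, so its mean length is $2$. An action that serves user $i$ has a length $Y_i$ with mean
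\begin{align}
m_i=\mu_i+s/q .
\end{align}
The \emph{load} of a rate vector $\br$ is $\rho(\br)=\sum_i r_im_i$. If $\rho(\bp)<1$, the maximum throughput is $\sum_ip_i$, and if $\rho(\bp)>1$, no policy keeps up with the arrivals.

\begin{definition}
A \emph{limit pair} $(\br,A)$ of a policy is a finite limit point, as $T\to\infty$, of its expected completions per slot, one entry for each user, and its expected cost per slot, over the first $T$ slots. Let $\cP$ be the closure of the set of limit pairs of all policies. A rate vector $\br$ is \emph{optimal} if $(\br,A^*)\in\cP$.
\end{definition}

By Lemma~\ref{lem:block}, $A^*$ is the least cost in $\cP$. Thus optimal rate vectors exist, and they include every limit point of the completion rates of an optimal policy, or of policies whose costs tend to $A^*$. They satisfy $\br\le\bp$. If $r_u<p_u$, the queue of user $u$ grows linearly, and we call $u$ \emph{underserved}. We refer to $\br=\bp$ as \emph{full throughput}. This is a statement about rates, and is weaker than the positive recurrence studied in \cite{source}.

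\begin{definition}
Fix $N$, $q$, $s$ and $L$, and consider all service rates, all $\bp$ with $\rho(\bp)<1$, and all optimal $\br$. The \emph{critical load} $\rho^*$ is the infimum of $\rho(\bp)$ over the cases with $\br\ne\bp$, and is $1$ if there are none. The \emph{efficiency} $\eta$ is the infimum of $\sum_ir_i/\sum_ip_i$.
\end{definition}

The claim of \cite{source} would give $\rho^*=\eta=1$ for $L=0$.

\section{Results}
\subsection{A Single User}
In Proposition~\ref{prop:one}, we decide the claim exactly for one user.

\begin{prop}\label{prop:one}
Let $N=1$ and $L=0$. Then $p_1$ is the only optimal rate for every $p_1<1/m_1$ if and only if
\begin{align}\label{eq:one}
s\,q_1(1-2q)<q(1+2q).
\end{align}
\end{prop}

For example, take $q=0.1$, $s=0.5$ and $q_1=1$. The machine supports any arrival rate below $1/6$. For $p_1>1/8$, every age-optimal policy completes only $1/8$ of a job per slot; see Section~\ref{sec:num}.

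\subsection{The Critical Load}
In Theorem~\ref{th:load}, we show that with two or more users the claim fails on every machine, but that it holds at low loads.

\begin{theorem}\label{th:load}
For all $N\ge1$, $q,s\in(0,1)$ and $L\ge0$,
\begin{align}\label{eq:load}
\frac{1}{7\sqrt{(1+L)N/q}+4/q}\le\rho^*\le\frac1{\sqrt{2N-1}} .
\end{align}
If $L=0$, and $q\le1/2$ and $s$ are fixed, then also
\begin{align}\label{eq:half}
\liminf_{N\to\infty}\sqrt N\rho^*\ge\frac12 .
\end{align}
\end{theorem}

The bound (\ref{eq:half}) is within a factor $\sqrt2$ of the upper bound. We have not closed this gap.

\subsection{The Worst-Case Loss}
Let $\delta=\max\{s-q,0\}$. This is the additional probability of an outage after a job, compared with an idle slot. Define
\begin{align}
\theta=\min\left\{1,\ \frac{q+s}{\min\{\delta^{1/3},\sqrt{N\delta}\}}\right\},
\end{align}
with $\theta=1$ if $\delta=0$. In Theorem~\ref{th:main}, we find the efficiency and the critical load of every machine, up to absolute constants.

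\begin{theorem}\label{th:main}
Let $L=0$. For all $N\ge1$ and $q,s\in(0,1)$,
\begin{align}
\frac{\theta}{29}&\le\eta\le20\,\theta,\\
\frac{\min\{\theta,N^{-1/2}\}}{29}&\le\rho^*\le20\min\{\theta,N^{-1/2}\}.
\end{align}
\end{theorem}

\begin{remark}
If $s\le q$, age minimization achieves a constant fraction of the maximum throughput, for any number of users and any service rates, although one queue can be lost at a load of order $1/\sqrt N$. If $s\ge2q$, the efficiency is of order $\max\{s^{2/3},\sqrt{s/N}\}$. In the examples behind our upper bounds, every optimal rate vector differs from $\bp$. Since $\cP$ is closed, the costs of all stable policies are then bounded away from $A^*$.
\end{remark}

The lower bounds come from a limit on how much an optimal server can idle. Let $\delta'=\delta/(1-q)$, and define
\begin{align}\label{eq:Z}
Z_i=S_i-1+BG,
\end{align}
where $B$ is Bernoulli with mean $\delta'$, and $S_i$, $B$, $G$ are independent. For $q\le1/2$, we will see that $Z_i$ is the delay caused by using an idle slot for a job of user $i$.

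\begin{prop}\label{prop:idle}
Let $L=0$ and $\rho(\bp)<1$, and let $u$ be underserved by an optimal $\br$. Let $\iota=(1-\rho(\br))/2$ be the rate of idle slots, and put $x=\iota/r_u$ and $w=\iota/\sum_ir_i$. If $q\le1/2$, then
\begin{align}\label{eq:idle}
x^2\le3\,\E\big[Z_u(Z_u+1)\big(1+\min\{N,Z_u/w\}\big)\big].
\end{align}
If $q>1/2$, then $w\le6m_u$.
\end{prop}

An inserted job disturbs at most $N$ users, and about $Z_u/w$ jobs. These two counts produce the square root and the cube root in $\theta$.

\subsection{Restoring Full Throughput}
We now reward each completed job of user $i$ by
\begin{align}\label{eq:beta}
\beta_i=\Big(1-\frac1N\Big)\mu_i(\mu_i-1)+\frac{\delta'}{q}\Big(\mu_i-1+\frac1q\Big).
\end{align}
This reward does not depend on the arrival rates.

\begin{theorem}\label{th:reward}
Let $L=0$ and $q\le1/2$. For all service rates and all $\bp$ with $\rho(\bp)<1$, every minimizer of $A-\sum_i\beta_ir_i$ over $(\br,A)\in\cP$ has $\br=\bp$. For every such machine, every $N\ge2$ and every $c\in[0,1)$, this statement is false for the rewards $c\beta_i$.
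\end{theorem}

When the rewards vanish, the original claim holds.

\begin{corollary}
Let $L=0$, $s\le q\le1/2$, $\rho(\bp)<1$ and $q_i=1$ for all $i$. Then every age-optimal policy has full throughput.
\end{corollary}

\section{Numerical Results}\label{sec:num}
We evaluate the case $N=1$, $q_1=1$, $s=0.5$ and $L=0$ exactly. By Appendix~\ref{app:one}, the best rule for a backlogged user waits $h$ slots after each completion, and then assigns a job in the first free slot. This rule samples only when it wants to assign, so it never uses the option to decline.

The time between completions has mean $m_1+h$, with $m_1=1+1/(2q)$, and variance $(3-2q)/(4q^2)$. The age is therefore
\begin{align}
\frac12\Big(1+m_1+h+\frac{3-2q}{4q^2(m_1+h)}\Big).
\end{align}
Table~\ref{tab} lists the minimizer, which is unique in each row. The last column is $m_1/(m_1+h)$. At any load between this value and $1$, the queue can be stabilized, but it grows linearly under every age-optimal policy. This value tends to $1/\sqrt3$ as $q\to0$.

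\begin{table}[h]
\caption{One user with $q_1=1$ and $s=0.5$.}\label{tab}
\centering
\begin{tabular}{ccccc}
\hline
$q$ & best $h$ & optimal age & age at $h=0$ & load served\\
\hline
0.25 & 0 & 3.667 & 3.667 & 1\\
0.20 & 1 & 4.556 & 4.571 & 0.778\\
0.10 & 2 & 8.875 & 9.333 & 0.750\\
0.05 & 6 & 17.529 & 19.182 & 0.647\\
0.01 & 35 & 86.814 & 99.039 & 0.593\\
\hline
\end{tabular}
\end{table}

\appendices

\section{Blocks and Gaps}\label{app:block}
In the \emph{backlogged system}, every queue is infinite. A \emph{block} is a policy for this system that starts in a free slot with all ages $1$, and stops at the beginning of a free slot, after a time with finite second moment. We write $T$ for its mean length.

For a sequence of blocks with $T\to\infty$, the \emph{rate} of a quantity is the limit of its expected total divided by $T$. We pass to subsequences so that all rates we use exist. A pair $(\br,A)$ is \emph{attainable} if some sequence has completion rates $\br$ and finite cost rate $A$.

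The completions of user $i$ cut a block into \emph{gaps}. All but the last gap end with a completion, and we call these \emph{closed}. A gap of length $X$ contributes $X(X+1)/2$ to the total age of the user. Equivalently, the total age counts the pairs of slots $t'\le t$ that are not separated by a completion of that user. In particular, splitting a gap into parts $a$ and $b$ lowers the total age by $ab$. Also, $\sum X^2$ has rate at most $2NA$. Hence all $r_i$ are positive, and the first and last gaps have mean $O(\sqrt T)$.

If $\iota$ is the rate of idle slots, Wald's identity for the actions gives
\begin{align}\label{eq:wald}
\rho(\br)+2\iota=1 .
\end{align}

\begin{lemma}\label{lem:block}
The set $\cP$ consists of the attainable pairs with $\br\le\bp$. Each pair in $\cP$ is a limit of pairs of policies whose average completions, ages and numbers of samples converge.
\end{lemma}

\begin{proof}
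Given a limit pair of a policy, run the policy on simulated arrivals for $T$ slots, along the defining subsequence, and continue to the next free slot. The ages at time $T$ have mean $O(\sqrt T)$, so the continuation changes the expected totals by $O(\sqrt T)$. Thus the pair is attainable, and $\br\le\bp$ because completions cannot exceed arrivals. A diagonal argument extends this to the closure.

Conversely, take a block from a sequence that attains $(\br,A)$ with $\br\le\bp$. Stopping it after a large fixed number of actions changes its expected totals arbitrarily little, so assume that this number is bounded. A \emph{reset} serves each user once and then waits for a free slot. Its duration has bounded moments, and so do the ages at its end.

Fix $H>1/\min_ip_i$ and $\gamma>0$. A \emph{round} consists of the block, a reset, and $\lceil\gamma T\rceil$ repetitions of a wait of $H$ slots followed by a reset. The ages inherited by the block, and those that it passes to the next reset, add $O(\sqrt T)$ to the expected cost. For large $T$, independent rounds therefore have completion rates strictly below $\bp$, and their rates and cost are within $O(\gamma)+o(1)$ of $(\br,A)$.

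Run these rounds in the queueing system. A round needs at most $K$ jobs from each queue, for some $K$. If a queue has fewer when a round is due, wait until all queues have $K'$ jobs, and reset. Between waits, the queue lengths at the starts of rounds are random walks with positive drift. For large $K'$, each wait is thus the last with probability at least $1/2$. The waits add finite expected time and cost, and the renewal-reward theorem applies. Let $T\to\infty$ and then $\gamma\to0$.
\end{proof}

We will modify the blocks that attain an optimal pair. The original block runs in simulation, and the real machine follows it. We use two facts throughout.

\emph{Fact 1.} Suppose that $u$ is underserved, and that a modification preserves the mean length and the completion rates of all other users. Then it cannot lower the cost rate. Otherwise, using the modified block with a small probability would give a cheaper attainable pair with rates at most $\bp$.

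\emph{Fact 2.} Ignore the inserted completions. Suppose that, given the simulated path, a gap of length $X$ has real length $X+\zeta$ with $\E[\zeta]=0$. Then its expected contribution to the age grows by $\E[\zeta^2]/2$.

Finally, fix a user $u$ and an integer $h\ge0$. In each gap of $u$, \emph{mark} the first idle action that starts after at least $h$ slots of the gap, if there is one. Let $\sigma\le r_u$ be the rate of marks. Let $\ell$ be the rate of slots that follow a marked action within its gap.

The idle actions that start in the first $h$ slots of a gap occupy at most $h$ slots, plus the rest of an outage, which has mean $1/q$. A marked action has mean length $2$, and later idle actions are counted in $\ell$. By (\ref{eq:wald}),
\begin{align}\label{eq:mark}
1-\rho(\br)\le r_u(h+2+1/q)+\ell .
\end{align}
Below we drop the index $u$ from $S$, $Y$, $Z$, $\mu$ and $m$. We often use that a geometric variable with mean $\mu$ has $k$th moment at most $k!\,\mu^k$.

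\section{Proof of the Bounds (\ref{eq:load})}\label{app:load}
\subsection{Lower Bound}
Let $u$ be underserved by an optimal $\br$, and write $\rho=\rho(\br)$. The real machine and the simulation share all actions except the marked ones. A marked action is only simulated. If its length is $y$, the real machine instead performs a Poisson number, with mean $y/m$, of actions that serve $u$.

Given the simulated path, these batches are independent, with mean length $y$ and variance $y\E[Y^2]/m$. Since $y$ has mean $2$, Fact~2 shows that the age rate of each user grows by $\sigma\E[Y^2]/m$. This is at most $4\rho/q$, because $\E[Y^2]\le4\mu^2+4s/q^2\le4m^2/q$ and $r_um\le\rho$.

A batch is non-empty with probability at least $1-e^{-1/m}\ge1/(2m)$. Its first completion comes at least $h+1$ slots into the gap. Hence the inserted completions lower the age rate of $u$ by at least $(h+1)\ell/(2m)$.

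To find the mark, the server samples in every slot without service after the first $h$ slots of the gap, until the mark. The busy slots that it meets belong to the outage in progress at that point, or to outages that follow jobs. The latter have rate at most $\rho$. The mark takes one more sample, and a batch takes $(2/m)(1+s/q)\le2$ samples on average. So the extra samples have rate at most $\rho+(3+1/q)r_u\le5\rho/q$.

With $K=10(1+L)/q$, Fact~1 now gives $(h+1)\ell\le KNm\rho$. Take $h=\lfloor m\sqrt{KN}\rfloor$. Then $\ell\le\rho\sqrt{KN}$, and (\ref{eq:mark}) gives
\begin{align*}
1/\rho\le2\sqrt{KN}+3+1/q .
\end{align*}
Since $\rho(\bp)\ge\rho$, the lower bound follows.

\subsection{Upper Bound}\label{app:long}
The case $N=1$ is trivial, so let $N\ge2$. Fix $z_0\in(0,1)$ and let $M\to\infty$. Take $\mu_1=M$ and $p_1=z_0/M$. For $i\ge2$, take $\mu_i=1$ and $p_i=M^{-1/2}$. Then $\rho(\bp)\to z_0$. Define
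\begin{align*}
f(z)=\frac1{2z}+\frac{(2N-1)z}2 .
\end{align*}

Consider any pair in $\cP$, and put $z=r_1M$. A closed gap of user $1$ is a waiting time plus an independent service time of variance $M^2-M$. By the Cauchy--Schwarz inequality, the age rate of user $1$ is at least
\begin{align*}
\frac1{2r_1}+\frac{r_1(M^2-M)}2+\frac12\ge\frac M{2z}+\frac{zM}2 .
\end{align*}
During a job of user $1$, each other user accumulates an expected age of at least $\E[S_1(S_1+1)/2]=M^2$. Hence $NA\ge Mf(z)$.

For fixed $z\le z_0$, this bound is attained up to $O(\sqrt M)$. Let $H=\lceil\sqrt M\rceil$, and repeat the following cycle. Serve user $1$ once. Then, $\lceil(1/z-1)M/H\rceil$ times, serve each other user once and wait $H$ slots.

The part of the cycle after the long job has mean $(1/z-1)M+O(\sqrt M)$ and variance $O(\sqrt M)$. The rates are at most $\bp$, and $r_1M\to z$. User $1$ has age $M/(2z)+zM/2+O(\sqrt M)$, and each other user has age $zM+O(\sqrt M)$. Sampling costs at most $L$ per slot.

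The unique minimizer of $f$ is $z^*=(2N-1)^{-1/2}$. So for $z_0>z^*$, optimal rate vectors satisfy $r_1M\to z^*$, and user $1$ is underserved for large $M$. Letting $z_0\downarrow z^*$ completes the proof.

\section{Proof of Proposition~\ref{prop:idle}}
Here sampling is free, so the server always knows the real state. Write $R=\sum_ir_i$.

\subsection{A Coupling for $q\le1/2$}\label{app:couple}
We advance the simulation step by step, and keep the following invariant: \emph{whenever the simulated machine is free, the real machine is free.}

When the simulation assigns a job, so does the real server, and the simulation copies the service time and the next state. When the simulated machine is busy, the real server waits one slot. If the real machine is also busy, the simulation copies its transition. If it is free, it becomes busy with probability $q$, while the simulated machine must stay busy with probability $1-q\ge q$. We couple the two so that the first event implies the second.

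At a simulated idle slot, the server uses one of three operations.

\emph{Keep.} The real machine idles, and the simulation copies its transition.

\emph{Skip.} The simulation draws its own transition. No real time passes, and the real machine remains free.

\emph{Insert.} The real machine serves a job of $u$. If $s\le q$, it is then busy with probability $s$, and we couple this event to imply that the simulated machine is busy. If $s>q$ and a real outage starts, the server declares it \emph{extra} with probability $\delta'/s$. It waits out an extra outage, and the simulation draws its own transition. Given that there is no extra outage, the real machine is busy with probability $(s-\delta')/(1-\delta')=q$, and the simulation copies its state.

The three operations change real time minus simulated time by $0$, $-1$ and $Z$, respectively, with $Z$ as in (\ref{eq:Z}). Given the operation and the values of $S$ and $Z$, the next simulated state is busy with probability $q$. Hence the simulated path has its original law, and it is independent of the coins that select the operations and of the variables $(S,Z)$.

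\subsection{The Case $q\le1/2$}
Fix $\epsilon\in(0,1)$. We keep a lag $D_j\ge0$, updated at the $j$th simulated idle slot. If $D_{j-1}>0$, skip and set $D_j=D_{j-1}-1$. If $D_{j-1}=0$, then with probability $\epsilon$ insert and set $D_j=Z$, and otherwise keep and set $D_j=0$.

We start this chain in its stationary law, and extend it to negative indices. It is independent of the simulated path. Each idle slot has an insertion with probability $\epsilon'=\epsilon/(1+\epsilon\E[Z])$. Real time minus simulated time is $D_j-D_0$. Thus a gap with $I$ idle slots changes in length by $\zeta=D_{j+I}-D_j$, for some $j$, and $\E[\zeta]=0$.

An insertion at index $k$ contributes $e(j-k)$ to $D_j$, where $e(a)=\max\{Z-a,0\}$ for $a\ge0$ and $e(a)=0$ for $a<0$. At each index, at most one insertion contributes. So $\zeta^2$ is at most the sum of the squared changes of the individual contributions. For $I\le Z$,
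\begin{align*}
\sum_a(e(a+I)-e(a))^2&=\sum_{a=0}^{I-1}(Z-a)^2+\sum_{d=1}^Z\min\{d,I\}^2\\
&=IZ(Z+1)-\frac{I^3-I}3 ,
\end{align*}
and for $I>Z$ the sum equals its value at $I=Z$. Therefore
\begin{align*}
\E[\zeta^2]\le\epsilon'\,\E[Z(Z+1)\min\{I,Z\}].
\end{align*}
Over the gaps of all users, $\sum I$ has rate $N\iota$, and the number of gaps has rate $R$. By Fact~2, the sum of the age rates grows by at most
\begin{align}\label{eq:cost}
\frac{\epsilon'}2\,\E[Z(Z+1)\min\{N\iota,RZ\}].
\end{align}

We now count the gain. Fix $H$, and consider a closed gap of $u$ with $I\le H$ idle slots. For $1\le k\le I$, consider the event that the lag is zero when the gap starts, and that among its $I$ coins only the $k$th calls for an insertion. These events are disjoint, and each has probability at least $\epsilon'(1-\epsilon)^H$.

On the $k$th event, put $k'=k+S-1$. The inserted completion splits the real gap into parts of lengths at least $k'$ and $I+1-k'$. Moreover,
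\begin{align*}
\sum_{k'=S}^{I}k'(I+1-k')\ge\frac{I^3}6-\frac{IS(S-1)}2 .
\end{align*}
Let $V=\E[Z(Z+1)]/2$, so that $\E[S(S-1)]/2\le V$. The idle slots in these gaps have a rate $\iota_H\ge\iota-2NA^*/H$. By Jensen's inequality, the age rate of $u$ falls by at least
\begin{align}\label{eq:gain}
\epsilon'(1-\epsilon)^H\Big(\frac{\iota_H^3}{6r_u^2}-\iota V\Big).
\end{align}
By Fact~1, (\ref{eq:gain}) is at most (\ref{eq:cost}). Divide by $\epsilon'\iota$, and let $\epsilon\to0$ and then $H\to\infty$. This gives (\ref{eq:idle}).

\subsection{The Case $q>1/2$}
Now all idle actions are only simulated, and all job actions are shared. Let $j$ count the simulated slots spent in idle actions. The real machine fills this time with actions that serve $u$. Their lengths define a renewal process, and after each simulated idle action the server runs them up to the first renewal epoch $j+D_j\ge j$.

We delay the first epoch so that the process is stationary. Then $\Pr(D_j=d)=\Pr(Y>d)/m$ for $d\ge0$, independently of the simulated path, and real time minus simulated time is $D_j-D_0$.

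Since $q>1/2$, we have $\E[Y^2]\le2\mu^2+(2\mu+4)s/q\le3m^2$ and $\E[Y^3]\le24(\mu^3+4s/q)\le32m^3$. Hence $\E[D_j]\le3m/2$ and $\E[D_j^2]\le11m^2$. By Fact~2, the sum of the age rates grows by at most $11m^2R$.

Consider a gap of $u$ in which the count runs from $j$ to $j+J$, and positions $j<k<k'\le j+J$. Both are real slots of this gap if $k>j+D_j$. An inserted completion separates them if $k'>k+D_k+Y'$, where $Y'$ is the length of the action that starts at $k+D_k$.

The expected number of pairs that fail one of these conditions is at most $J(2\E[D_j]+m)\le4mJ$. The expected gain in this gap is thus at least $J^2/2-9mJ/2$. Since $\sum J$ has rate $2\iota$ and $r_u\le R$, the total gain has rate at least $2\iota^2/R-9m\iota$. Fact~1 gives $2w^2-9mw\le11m^2$, and so $w\le6m$.

\section{Proof of Theorem~\ref{th:main}}
\subsection{Lower Bounds}
Let $u$ be underserved, and first let $q\le1/2$, so that $\delta'\le2\delta$. Put $g(z)=z^2(1+\min\{N,z/w\})$. Since $g(z)/z^3$ is non-increasing, $g^{1/3}$ is subadditive, and $g(a+b)\le4g(a)+4g(b)$. As $Z+1=S+BG$, inequality (\ref{eq:idle}) gives
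\begin{align*}
x^2\le24\max\{\E[g(S)],\ 2\delta\,\E[g(G)]\}.
\end{align*}
Thus at least one of the following holds:
\begin{align*}
(x/\mu)^2&\le48+\min\{48N,\ 144\mu/w\},\\
(qx)^2&\le\delta\big(96+\min\{96N,\ 288/(qw)\}\big).
\end{align*}
Using $w\le x$ and $\delta\le1$, these give, respectively,
\begin{align}
&x\le10\sqrt N\mu\quad\text{and}\quad w\le9\mu,\label{eq:c1}\\
&w\le\frac{14}q\min\{\delta^{1/3},\sqrt{N\delta}\}\le\frac{14}\theta\Big(1+\frac sq\Big).\label{eq:c2}
\end{align}
Note that $1+s/q\le m_i$ for all $i$. Together with the case $q>1/2$, we get $m_u\ge\theta w/14$ for every underserved $u$. Therefore
\begin{align*}
\frac{\theta w}{14}\sum_i(p_i-r_i)\le\rho(\bp)-\rho(\br)<2\iota=2wR .
\end{align*}
Hence $\sum_ip_i\le(1+28/\theta)R$, and $\eta\ge\theta/29$.

For the critical load, we use $1-\rho(\br)=2xr_u=2wR$. Under (\ref{eq:c1}), this gives $\rho(\br)\ge1/(21\sqrt N)$. Under (\ref{eq:c2}), it gives $\rho(\br)\ge\theta/29$. For $q>1/2$, (\ref{eq:load}) gives $\rho^*\ge1/(18\sqrt N)$.

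\subsection{Upper Bounds}
By (\ref{eq:load}), $\rho^*\le N^{-1/2}$. It remains to bound $\eta$ and $\rho^*$ by $20\theta$, and we may assume $\theta<1/20$. Then $s>q$ and $q+s<1/20$. Let $n=\min\{N,\lfloor\delta^{-1/3}\rfloor\}$, so that
\begin{align}\label{eq:n}
n(q+s)\le\theta,\qquad\frac{q+s}{\sqrt{n\delta}}\le\sqrt2\,\theta .
\end{align}
Take all $q_i=1$, so that all $m_i$ equal $m=(q+s)/q$. Take $p_i=4q$ for $2\le i\le n$, and give the users $i>n$ a total arrival rate of at most $q$. We claim that, for any $p_1$, every optimal $\br$ satisfies
\begin{align}\label{eq:claim}
r_1\le8q/\sqrt{n\delta}.
\end{align}
We prove this by deleting some jobs of user $1$, and serving other jobs during the outages that are avoided. Real and simulated time now coincide.

\emph{Deleting jobs.} Call a job of user $i$ \emph{eligible} if the gap that it closes has length at most $2/r_i$. This is known when the job is assigned, and eligible jobs have rate at least $r_i/2$. Choose a parity at random, and select each job of $i$ with that parity independently with probability $2\epsilon_i$. Delete the selected eligible jobs, by idling in their slots.

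No two consecutive jobs are deleted, so each deletion adds the product of its two adjacent gaps. The age rate of $i$ grows by at most $2\epsilon_i/r_i$, which is at most $4/r_i^2$ per deleted job.

We keep the invariant of Appendix~\ref{app:couple}. After a deleted job, the simulated machine is busy with probability $s$, and the real one with probability $q<s$. We couple the second event to imply the first. With probability $\delta$, the simulation starts an outage while the real machine is free.

\emph{Inserting jobs.} When this happens after a deleted job of user $1$, the real server waits $h=\lfloor1/(2q)\rfloor$ slots, and then serves users $1,\ldots,n$ in consecutive slots. It abandons this plan as soon as the two machine states agree. Since $q$ and $s$ are at most $1-q$, we can keep the invariant. The disagreement survives a waiting slot with probability $1-2q$, and a service slot with probability $1-q-s$. By (\ref{eq:n}), user $j\le n$ is served with probability
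\begin{align*}
\pi_j=\delta(1-2q)^h(1-q-s)^{j-1}\ge\delta\,(0.95)^{21}\ge\delta/3 .
\end{align*}

Such a completion has at least $h+1$ slots of the simulated outage before it, and on average $(1-q)/q$ after it. It separates all these pairs of slots, and different outages give different pairs. So each inserted job lowers the expected age of its user by at least $0.48/q^2$.

\emph{Balancing the rates.} Let $d>0$ be the deletion rate of user $1$, which we take small. The completion rate of user $1$ does not rise. For $2\le j\le n$, the rate of user $j$ rises by $\pi_jd$. If $r_j<p_j$, this is allowed. If $r_j=p_j=4q$, we delete jobs of $j$ at the same rate, at a cost of at most $0.25/q^2$ each.

The new rates are at most $\bp$, and each inserted job gives a net gain of at least $1/(5q^2)$. The sum of the age rates changes by at most
\begin{align*}
d\Big(\frac4{r_1^2}-\frac{n\delta}{15q^2}\Big).
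\end{align*}
By Lemma~\ref{lem:block} and optimality, this is non-negative, which proves (\ref{eq:claim}).

By (\ref{eq:n}) and (\ref{eq:claim}), $\rho(\br)\le8\sqrt2\,\theta+4\theta<16\theta$. We can choose $p_1$ to make $\rho(\bp)$ any number in $(16\theta,1)$. Since all $m_i$ are equal, $\sum_ir_i/\sum_ip_i=\rho(\br)/\rho(\bp)$. Hence $\rho^*\le16\theta$ and $\eta\le16\theta$.

\section{Proof of Theorem~\ref{th:reward} and of (\ref{eq:half})}
Let $L=0$ and $q\le1/2$. From (\ref{eq:Z}) and (\ref{eq:beta}),
\begin{align*}
V=\frac{\E[Z(Z+1)]}2&=\mu(\mu-1)+\frac{\delta'}q\Big(\mu-1+\frac1q\Big)\\
&=\beta_u+\frac{\mu(\mu-1)}N .
\end{align*}
We use the marks of Appendix~\ref{app:block} and the coupling of Appendix~\ref{app:couple}. At the idle slot of each marked action, insert with probability $\alpha=1/(1+\E[Z])$, and otherwise skip. Keep all other idle slots.

Given the simulated path, the time shifts at the marks are independent, with mean zero and variance $2\alpha V$. By Fact~2, the age rate of each user grows by $\alpha\sigma V$. An inserted completion comes at least $h+S$ slots into its gap, and each gap of $u$ has at most one mark. Thus $r_u$ rises by $\alpha\sigma$, and $A$ changes by at most
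\begin{align}\label{eq:perm}
\alpha\big(\sigma V-(h+\mu)\ell/N\big).
\end{align}

\emph{The rewards suffice.} Suppose that a minimizer has $r_u<p_u$, and take $h=0$. Every idle slot lies in a gap with a mark, so the Cauchy--Schwarz inequality gives $\iota^2\le2NA\sigma$. Since $\iota>0$, we have $\sigma>0$.

A closed gap with a mark ends with a job that is assigned after the mark, so $\ell\ge\mu\sigma$. By (\ref{eq:perm}), the objective changes by at most
\begin{align*}
\alpha\sigma\big(V-\mu^2/N-\beta_u\big)=-\alpha\sigma\mu/N<0 .
\end{align*}
Using the modified block with a small probability, as in Fact~1, gives a contradiction.

\emph{Smaller rewards fail.} Use the rewards $c\beta_i$ in the example of Appendix~\ref{app:long}. With $z=r_1M$, we have $N\sum_i\beta_ir_i=M((N-1)z+o(1))$. The function $f(z)$ is therefore replaced by $f(z)-c(N-1)z$. Its minimizer is
\begin{align*}
\big(1+2(1-c)(N-1)\big)^{-1/2}<1 .
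\end{align*}
For $z_0$ between this value and $1$, and for large $M$, every minimizer of the objective has $r_1<p_1$.

\emph{Proof of (\ref{eq:half}).} Consider systems with $N\to\infty$, in which an optimal $\br$ has an underserved user $u$. We may assume $\rho(\br)\le N^{-1/2}$. Then $w\ge\iota/\rho(\br)\to\infty$. By (\ref{eq:c1}) and (\ref{eq:c2}), $w\le\max\{9\mu,14/q\}$, so $\mu\to\infty$. Since $\delta'\le s$, we get $V\le m^2+q^{-2}=(1+o(1))m^2$.

Take $h=\lfloor\sqrt{NV}\rfloor$. Fact~1 and (\ref{eq:perm}) give $\ell\le r_u\sqrt{NV}$. By (\ref{eq:mark}),
\begin{align*}
1-\rho(\br)&\le r_u\big(2\sqrt{NV}+2+1/q\big)\\
&\le(2+o(1))\sqrt N\rho(\br).
\end{align*}
Since $\rho(\bp)\ge\rho(\br)$, this proves (\ref{eq:half}).

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
For a real number $g$, let $F(a)=\E[(a+S)^2/2-g(a+S)]$. The length of an idle action has mean $2$ and second moment $2+2/q$. Hence an idle action that starts after $a$ slots of a gap changes the expected value of $F$ by
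\begin{align*}
d(a)=2(a+\mu-g)+1+1/q .
\end{align*}
For a gap of length $X$ between two completions, this gives
\begin{align}\label{eq:stop}
\E\Big[\frac{X^2}2-gX\Big]=\frac{\E[Y^2]}2-gm+\E\Big[\sum d(a)\Big],
\end{align}
where the sum runs over the idle actions of the gap. Since $d$ is increasing, (\ref{eq:stop}) is minimized by a threshold rule, which idles while $a<h$.

Let $X_h$ be the gap under threshold $h$, and let $g_h=\E[X_h^2]/(2\E[X_h])$. This rule has age $g_h+1/2$. Since $g_h\to\infty$, there is a least value $g^*$. Summing (\ref{eq:stop}) over the gaps with $g=g^*$ shows that every attainable pair has $A\ge g^*+1/2$. Here the first and last gaps of a block contribute an error $o(T)$, once we close the last one with one more job.

Now take $g=g_0=\E[Y^2]/(2m)$, where
\begin{align*}
\E[Y^2]=2\mu^2-\mu+2\mu s/q+s(2-q)/q^2 .
\end{align*}
Substitution shows that $d(0)>0$ is equivalent to (\ref{eq:one}).

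Suppose that $d(0)>0$. Then (\ref{eq:stop}) gives $A\ge g_0+1/2+d(0)\iota$, and $\iota>0$ when $p_1<1/m$. If $r_1<p_1$, using threshold $0$ for a small fraction of the time lowers the age. So $p_1$ is the only optimal rate.

Suppose that $d(0)\le0$. Then $g_1\le g_0$, so some $h\ge1$ attains $g^*$. Since $s<1$, this rule idles with positive probability, and its rate $1/\E[X_h]$ is below $1/m$. This rate is optimal for every larger $p_1$. This proves the proposition.

Finally, suppose that the minimizing $h$ is unique, as in Table~\ref{tab}. Then, for $g=g^*$, the function $d$ has no root among the non-negative integers. So the same rule minimizes (\ref{eq:stop}) for all $g$ near $g^*$, which gives
\begin{align*}
A\ge g^*+1/2+(g-g^*)(1-r_1\E[X_h])
\end{align*}
for these $g$. Hence $1/\E[X_h]$ is the only optimal rate whenever it is at most $p_1$.

\end{document}
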